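# Learning in games with unequal cognitive bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the learning model of Roy (2006), two players remember as much of the recent past as a common bound on its length and variability allows. We ask what happens when their bounds differ. Once cooperation has broken down, each player tries it again whenever she forgets her last failure. We show that these trials always come to coincide if and only if the two bounds have greatest common divisor 2, or are coprime and Euclid's algorithm on them takes an odd number of divisions. Such pairs have density $9/(2\pi^2)$. We also find the criterion and the density for every integer weight on variability. In one class of Prisoners' Dilemmas the criterion decides whether the long run frequency of cooperation tends to one or to zero. In another, which allows uniform beliefs, it decides which of cooperation and stalemate outweighs the other. In the Stag Hunt it separates bounded from exponential waiting times.

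**Keywords:** cognitive complexity, bounded logistic quantal response learning, unequal memories, Euclid's algorithm, long run outcomes.

## 1. Introduction

Two neighbours share a lane which stays clean only if both sweep it on the same day. Each has once swept alone, remembers the wasted effort, and has given up. Memories fade, however. Sooner or later one of them forgets and tries again, and she is disappointed again unless the other has forgotten on the very same day. Will the lane ever be clean? Does it help that one neighbour has a better memory than the other?

The model of Roy (2006) makes these questions precise. A player remembers the longest recent segment of play whose *cognitive complexity*, its length plus its variability, is within her bound. She values an action by its remembered average payoff, or by a prior belief if she does not remember using it. Roy gives both players the same bound, and classifies Prisoners' Dilemmas by payoffs and beliefs alone. We take the class for which he predicts cooperation, and give the players bounds $\zeta_1<\zeta_2$.

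Choice from a bounded record of payoffs was studied earlier by Sarin (2000) and Huck and Sarin (2004). The idea that simultaneous experiments lead payoff-based learners to cooperate appears in Hansen, Misra and Pai (2021), Banchio and Mantegazza (2023), and Douglas, Provost and Sundararajan (2026). The closest exact results concern Q-learning. Dolgopolov (2024) characterizes long run outcomes in the Prisoners' Dilemma, also for asymmetric learners, by a relation between learning rate and payoffs. Xu and Zhao (2026) treat Bertrand-style games. To our knowledge, no result in this literature makes the outcome depend on the arithmetic of the learners' memories.

In Roy's model it does, because forgetting makes each player a clock. Independent clocks strike together from every starting position exactly when their periods are coprime, a fact used for wireless rendezvous by Dutta and Culler (2008). But these clocks are not independent. A trial by one player makes the history more varied, and so makes the other forget sooner. The players are thus pulse-coupled oscillators in the sense of Mirollo and Strogatz (1990), and their relative phase follows a discrete version of a circle map with a flat piece (Boyd, 1985). O'Keeffe (2026) finds a different arithmetic effect for such oscillators, governed by the divisors of their number.

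We show that (i) the trials meet from every stalemate exactly when the bounds satisfy a condition that we call *resonance*, which for Roy's measure of complexity is the condition on Euclid's algorithm stated in the abstract; (ii) if variability has weight $\kappa$, resonant pairs have density

$$\frac{6}{\pi^2}\cdot\frac{1}{\kappa+1}\Big(1+\frac12+\dots+\frac1{\kappa+1}\Big);$$

and (iii) rare mistakes do not wash this out. For example, there is a Prisoners' Dilemma in which a highly rational player with bound 7 almost always cooperates with a partner of bound 9, 10 or 13, and almost never reaches mutual cooperation with a partner of bound 8, 11, 12 or 14.

Section 2 states the model. Section 3 derives the phase map, and Section 4 proves (i) and (ii). Section 5 treats the Prisoners' Dilemma and Section 6 the Stag Hunt. Section 7 discusses the measure of complexity, and Section 8 concludes.

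## 2. The general environment

Two players repeat the game $\Gamma$:

$$\begin{array}{c|cc} & C & D\\ \hline C & \beta,\beta & \varepsilon,\alpha\\ D & \alpha,\varepsilon & \theta,\theta\end{array}$$

where $0<\varepsilon<\theta<\beta$ and $\theta\le\alpha$. It is a Prisoners' Dilemma if $\alpha>\beta$ and a Stag Hunt if $\alpha=\theta$. Profiles are written $CC,CD,DC,DD$. A player who plays $C$ against $D$ *cooperates alone*, or plays a *lone* $C$.

### 2.1. Cognitive complexity

For a segment $h$ of play, let $\ell(h)$ be its length, and let $v(h)$ be the number of distinct profiles in it minus one. Fix an integer $\kappa\ge0$ and put

$$ccomp(h)=\ell(h)+\kappa\,v(h).$$

Roy's measure is $\kappa=1$, while $\kappa=0$ gives a memory of fixed length.

The players have integer bounds $\zeta_1<\zeta_2$. In period $t$, player $i$ *remembers* period $s<t$ if the segment from $s$ to $t-1$ has complexity at most $\zeta_i$. Her memory is therefore a final segment of the history, of length between $\zeta_i-3\kappa$ and $\zeta_i$. A period once forgotten stays forgotten. A *state* is a list of the last $\zeta_2$ profiles, and $\mathbf C$ denotes the state consisting entirely of $CC$.

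### 2.2. Behavior rules for players

The perceived payoff $\pi_i^C$ is player $i$'s average payoff over the remembered periods in which she played $C$. If there are none, it equals a prior value $c\in(\varepsilon,\beta)$. We define $\pi_i^D$ in the same way, with prior value $d\in[\theta,\alpha]$. Thus $\pi_i^D\ge\theta$ always. The priors are the expected payoffs under Roy's beliefs without experience (his Eq. (5)). *Uniform beliefs* give $c=(\beta+\varepsilon)/2$ and $d=(\alpha+\theta)/2$.

The players choose independently, and player $i$ takes action $a$ with probability

$$\frac{(\pi_i^a)^\lambda}{(\pi_i^C)^\lambda+(\pi_i^D)^\lambda},\tag{1}$$

where $\lambda\ge 0$ measures rationality. The states form an irreducible Markov chain, whose stationary distribution we denote by $\mu_\lambda$. An action is *greedy* if it maximizes the perceived payoff, and play is greedy if all its actions are.

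Put

$$K=\kappa+1,\qquad p_i=\zeta_i-\kappa+1,\qquad n=p_1-\kappa,\qquad \bar\theta=\theta+\frac{2(\alpha-\theta)}{n}.$$

For Roy's measure, $K=2$ and $p_i=\zeta_i$. We assume throughout that

$$\theta<c,\qquad d<\beta,\qquad n\ge3,\qquad \bar\theta<c.\tag{2}$$

The first two inequalities define Roy's cooperative class. Given these, the last two hold as soon as $\zeta_1$ is large enough.

## 3. Analysis of memory in a stalemate

If a player cooperates alone in period $s$ and then defects, the segment starting at $s$ contains at most three distinct profiles. Since $n-1+2\kappa=\zeta_1$,

$$\text{she remembers } s \text{ in each of the periods } s+1,\dots,s+n-1.\tag{3}$$

**Definition 3.1** *A state is a* stalemate *if it contains no $CC$ and any two $C$'s of the same player are at least $n$ periods apart. The set of stalemates is $\mathcal S$.*

The state consisting entirely of $DD$ is one example.

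**Lemma 3.1** *In a stalemate, a player who remembers a $C$ of her own has $\pi_i^C=\varepsilon<\theta\le\pi_i^D$. A player who does not has $\pi_i^D\le\bar\theta<c=\pi_i^C$. Greedy play from a stalemate stays in $\mathcal S$ until both players cooperate in the same period, which we call a* meeting*. In all later periods $\pi_i^D\le\max\{\bar\theta,d\}<\beta=\pi_i^C$, so $CC$ is played forever.*

*Proof.* The first claim is immediate. A stalemate has at most three distinct profiles, so each memory has length at least $n-1$. Any $L\ge n-1$ consecutive periods contain at most $\lceil L/n\rceil\le 2L/n$ of the opponent's $C$'s. This gives the second claim. It also follows that a new greedy $C$ comes at least $n$ periods after the player's previous one, so play stays in $\mathcal S$ until a meeting.

At a meeting, neither player remembers cooperating, and so the last $n-1$ profiles are $DD$. The bound $2L/n$ therefore holds for final segments of every length $L$. While $CC$ continues, the defections that a player remembers form such a segment, possibly empty. This proves the last claim. ■

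So a player in a stalemate cooperates exactly when she has forgotten her last trial. The next lemma says when this happens.

**Lemma 3.2** *Suppose that player $i$ cooperates alone in period $s$ and defects for as long as she remembers it. Suppose that her opponent's $C$'s after $s$ are at least $n$ periods apart, the first being in period $s'\le\infty$. Then the first period in which she does not remember $s$ is*

$$\min\{\,s+p_i,\ \max\{s+p_i-\kappa,\ s'+1\}\,\}.\tag{4}$$

*Proof.* By (3) we need only consider periods $t\ge s+3$. The segment from $s$ to $t-1$ then contains a $DD$. Its complexity is $t-s+\kappa$ if $t\le s'$, and $t-s+2\kappa$ if $t>s'$. This exceeds $\zeta_i$ exactly when $t\ge s+p_i$, or when $t>s'$ and $t\ge s+p_i-\kappa$. ■

If player 2 cooperates in period $s$, and player 1's latest $C$ before $s$ was in period $s-x$, we call $x$ the *phase*. For $1\le k\le n-1$, let $S_k$ be the stalemate with just two $C$'s: one by player 1 in the last period, and one by player 2 exactly $k$ periods earlier.

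**Lemma 3.3** *Consider greedy play, up to the first meeting, from a stalemate whose last profile is $CD$.*

*(i) Every phase $x$ lies in $\{1,\dots,p_1\}$, and there is a meeting exactly when $x=p_1$. If $x<p_1$, the next phase is*

$$T(x)\equiv\min\{x,\ p_1-K\}+p_2\pmod{p_1}.\tag{5}$$

*(ii) From $S_k$, the first phase is congruent to $p_2-\kappa-k$.*

*Proof.* We begin with a computation. Suppose that player 2 cooperates alone in period $s$ and that player 1's next $C$ is in period $r\le s+n-1$. By (4), player 2's next $C$ is in period $s+p_2-\kappa$. Again by (4), from $r$ until then player 1 cooperates every $p_1$ periods. The next phase is therefore congruent to

$$p_2-\kappa-(r-s).\tag{6}$$

This proves (ii).

For (i), let player 2 cooperate in period $s$ with phase $x$. She has no $C$ strictly between $s-x$ and $s$. Indeed, if $s^*$ were the first, (4) would make player 1 cooperate again by period $s^*+n-1<s$. Hence player 1's next $C$ after $s-x$ is in period

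$$\min\{s-x+p_1,\ \max\{s-x+n,\ s+1\}\}.$$

This period is at least $s$, so $x\le p_1$, and it equals $s$ exactly when $x=p_1$. If $x<p_1$, it is $r=s+\max\{n-x,1\}\le s+n-1$. Substituting in (6), and using $n-1=p_1-K$ and $n+\kappa=p_1$, gives (5). ■

Our last lemma recognizes a stalemate while older experiences are still remembered.

**Lemma 3.4** *Suppose that one player cooperates alone in period $s$, the other cooperates alone in period $r>s$, and $DD$ is played in between. Let $S$ be the stalemate obtained at the end of period $r$ by replacing every profile before $s$ with $DD$. In any continuation, each player forgets her lone $C$ when she would if that continuation had started from $S$, and from then on has the same memory. In particular, if each defects until she forgets it and is greedy afterwards, the continuation is greedy play from $S$.*

*Proof.* Whether a period is remembered depends only on the profiles from that period on. A player who has forgotten her lone $C$ remembers nothing before $s$. The last claim follows by induction from Lemma 3.1. ■

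## 4. Convergence results

Call a stalemate *locked* if greedy play from it never produces a meeting, and let $\mathcal L$ be the set of locked stalemates. We first determine when $\mathcal L$ is empty, and then how often.

### 4.1. Which bounds restore cooperation

**Definition 4.1** *List the remainders of $p_2,2p_2,3p_2,\dots$ on division by $p_1$. The pair $(\zeta_1,\zeta_2)$ is* resonant *if the first remainder that lies in $\{0,1,\dots,K\}$ equals $K$.*

**Theorem 4.1** *Greedy play reaches permanent cooperation from every stalemate if and only if $(\zeta_1,\zeta_2)$ is resonant. If a meeting occurs at all, it occurs within $p_1(p_2+1)$ periods. If the pair is not resonant, then $S_1$ is locked, and so is at least one of any $K+1$ consecutive states $S_k,\dots,S_{k+K}$.*

*Proof.* By (4), player 1 cooperates within $p_1$ periods. Unless this is a meeting, Lemma 3.3 applies from then on. Player 2 cooperates at least once every $p_2$ periods, and no phase can repeat before a meeting. This gives the time bound.

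Let $J=\{p_1-K,\dots,p_1\}$ and $J'=J\setminus\{p_1\}$. Outside $J$, the map $T$ adds $p_2$. On $J'$ it is constant and congruent to $-K+p_2$. So an orbit starting in $J'$ runs through $-K+jp_2$, $j=1,2,\dots$, until it returns to $J$. It returns at $p_1-K+y$, where $y$ is the first remainder in $\{0,\dots,K\}$.

Suppose that $y=K$. Then every phase in $J$ leads to a meeting. Moreover $\gcd(p_1,p_2)$ divides $K$, so repeated addition of $p_2$ brings every phase into $J$. Hence no stalemate is locked.

Suppose that $y<K$. Then no phase in $J'$ leads to a meeting. By Lemma 3.3(ii), the first phase from $S_1$ is $T(p_1-K)$, so $S_1$ is locked.

Finally, still with $y<K$, suppose that $K+1$ consecutive residues $x,\dots,x+K$ all lead to meetings. Their orbits avoid $J'$. So the orbit of $x+k$ just adds $p_2$ until it reaches $0$, after $t_k<p_1$ steps. Thus $(t_k-t_0)p_2\equiv-k$, and in particular $p_2$ is invertible modulo $p_1$. Also $t_{k-1}<t_k$, since otherwise the orbit of $x+k-1$ would be at $p_1-1\in J'$ after $t_k$ steps. The remainder $k$ therefore first appears in position $p_1-(t_k-t_0)$ of the list, and this position is smallest for $k=K$. That contradicts $y<K$. Lemma 3.3(ii) now gives the last claim. ■

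**Corollary 4.1** *(i) If $\kappa=0$, the pair is resonant if and only if $\zeta_1+1$ and $\zeta_2+1$ are coprime.*

*(ii) If $\kappa=1$, it is resonant if and only if either $\gcd(\zeta_1,\zeta_2)=2$, or $\gcd(\zeta_1,\zeta_2)=1$ and Euclid's algorithm takes an odd number of divisions. The count begins with the division of $\zeta_2$ by $\zeta_1$ and includes the final exact division.*

*Proof.* The list runs through every nonzero multiple of the greatest common divisor below $p_1$ before it reaches $0$. This proves (i), and it settles (ii) when the greatest common divisor is at least 2.

Let $\kappa=1$, let the bounds be coprime, and let $j<p_1$ be the first position of the remainder 1. The remainder 2 first appears in position $2j \bmod p_1$. So the pair is resonant exactly when $j>p_1/2$.

If Euclid's algorithm takes $\nu$ divisions, the continued fraction of $p_2/p_1$ has $\nu$ partial quotients, the last of which is at least 2. The preceding convergent $P/Q$ satisfies $p_2Q-p_1P=(-1)^\nu$ and $1\le Q\le p_1/2$. Here $Q\ne p_1/2$, because $Q$ is coprime to $p_1>2$. Hence $j=Q<p_1/2$ for even $\nu$, and $j=p_1-Q>p_1/2$ for odd $\nu$. ■

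For $\kappa=1$ and $\zeta_1=7$ we obtain:

| $\zeta_2$ | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|
| greatest common divisor | 1 | 1 | 1 | 1 | 1 | 1 | 7 |
| divisions | 2 | 3 | 3 | 4 | 4 | 3 | 1 |
| resonant | no | yes | yes | no | no | yes | no |

### 4.2. How many pairs are resonant

The proof below uses the classical connection between Farey fractions and the order of the fractional parts $\{k\xi\}$ (see Slater, 1967).

**Theorem 4.2** *Fix $\kappa$. As $Z\to\infty$, the proportion of resonant pairs among those with $\zeta_1<\zeta_2\le Z$ tends to*

$$\frac{6}{\pi^2K}\sum_{k=1}^K\frac1k .$$

*For Roy's measure the limit is $9/(2\pi^2)\approx0.456$.*

*Proof.* STEP 1. Resonance requires $G=\gcd(p_1,p_2)$ to divide $K$. Fix such a $G$, and write $K=GM$, $p_1=Gu$ and $p_2=Gw$. Then $u>M$ by (2). Let $\bar w\in\{1,\dots,u-1\}$ be the inverse of $w$ modulo $u$, and put $\xi=\bar w/u$. For $1\le k\le M$, the remainder $Gk$ first appears in position $u\{k\xi\}$, while $0$ first appears in position $u$. So the pair is resonant exactly when $\xi$ belongs to

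$$X_M=\{\xi\in[0,1):\ \{M\xi\}<\{k\xi\}\text{ for all }1\le k<M\}.$$

STEP 2. We show that $X_M$ is a finite union of intervals of total length

$$|X_M|=\sum_{1\le b\le M,\ \gcd(b,M)=1}\frac1{Mb}.\tag{7}$$

This is clear for $M=1$. Let $M\ge2$ and $a/M\le\xi<(a+1)/M$, with $a$ an integer. The integer $\lfloor k\xi\rfloor+\lfloor(M-k)\xi\rfloor$ is $a-1$ or $a$, and it is $a-1$ exactly when $\{M\xi\}<\{k\xi\}$. It is nondecreasing in $\xi$, and it jumps at the multiples of $1/k$ and of $1/(M-k)$. At $\xi=a/M$ it equals $a-1$ for every $k$ exactly when $\gcd(a,M)=1$.

Thus $X_M$ is the union of the intervals $[a/M,a'/b)$, where $\gcd(a,M)=1$ and $a'/b$ is the next Farey fraction of order $M$. Farey neighbours satisfy $a'M-ab=1$ (Hardy and Wright, 1979, Theorem 28). So the interval has length $1/(Mb)$, and $b$ runs through the reduced residues modulo $M$ as $a$ does. This proves (7).

STEP 3. Write $w\bar w-1=uz$. Then $0<z<w$ and $\xi=z/w+1/(uw)$. For fixed $w$, the congruence $uz\equiv-1$ defines a permutation $u\mapsto z$ of the reduced residues modulo $w$.

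By inclusion and exclusion, the number of reduced residues $z\le yw$, for $0\le y\le1$, differs from $y\varphi(w)$ by at most the number of divisors of $w$. Here $\varphi$ is Euler's function, and $\sum_{w\le W}\varphi(w)\sim3W^2/\pi^2$ (Hardy and Wright, 1979, Theorem 330). The errors sum to $O(Z\log Z)$, and only $O(Z)$ pairs are excluded by (2). So the pairs with greatest common divisor $G$ have limiting proportion $6/(\pi^2G^2)$, and among them $\xi$ becomes uniformly distributed.

STEP 4. The limit is therefore

$$\frac6{\pi^2}\sum_{GM=K}\frac{|X_M|}{G^2}=\frac{6}{\pi^2K}\sum_{GM=K}\ \sum_{b\le M,\ \gcd(b,M)=1}\frac1{Gb}.$$

Each $k\in\{1,\dots,K\}$ occurs exactly once as $Gb$, namely with $G=\gcd(k,K)$. ■

## 5. Long run outcomes in Prisoners' Dilemma

Now let $\alpha>\beta$ and let $\lambda$ be finite. Mistakes eventually break every lock, but they also break cooperation, and we must compare the two rates.

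Define the *cost* of a profile $(a_1,a_2)$ in a given state as

$$\sum_{i=1,2}\log\frac{\max\{\pi_i^C,\pi_i^D\}}{\pi_i^{a_i}},$$

and the cost of a path as the sum of the costs of its profiles. By (1), a profile of cost $\chi$ has probability between $e^{-\lambda\chi}/4$ and $e^{-\lambda\chi}$. Leaving $\mathbf C$ costs at least $\log(\beta/d)>0$. By Lemma 3.1, leaving $\mathcal L$ costs at least $\log m$, where

$$m=\min\{\theta/\varepsilon,\ c/\bar\theta\}>1.$$

We use an elementary form of the radius–coradius argument of Ellison (2000).

**Lemma 5.1** *Suppose that every transition out of a set $U$ of states costs at least $\chi$, and that some path from $x\notin U$ to $U$ costs $\chi'<\chi$. Then $\mu_\lambda(x)/\mu_\lambda(U)\to0$ as $\lambda\to\infty$.*

*Proof.* Let the path first enter $U$ at step $k$. The stationary chain enters $U$ at step $k$ with probability at least $\mu_\lambda(x)4^{-k}e^{-\lambda\chi'}$. It leaves $U$ at that step with probability at most $4\mu_\lambda(U)e^{-\lambda\chi}$. By stationarity, the probabilities of entering and leaving are equal. ■

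### 5.1. Severe dilemmas

We first suppose that one lone $C$ outweighs all the successful cooperation that a player can remember. In this case we determine the long run outcome completely.

**Theorem 5.1** *Suppose that*

$$(\zeta_2-1)\beta+\varepsilon<\zeta_2\theta\qquad\text{and}\qquad \alpha/d<m.\tag{8}$$

*(i) If $(\zeta_1,\zeta_2)$ is resonant, then $\mu_\lambda(\mathbf C)\to1$ as $\lambda\to\infty$. The long run frequency of $CC$ tends to one.*

*(ii) Otherwise $\mu_\lambda(\mathcal L)\to1$. The long run frequency of $CC$ tends to zero, and that of $DD$ is at least $1-2/n-o(1)$.*

*Proof.* STEP 1. We show that greedy play from any state reaches $\mathbf C$ or $\mathcal S$. Let it begin in period 1. By (8), a player who remembers a lone $C$ of her own has $\pi_i^C<\theta$ and defects. By (3), each new lone $C$ is followed by $n-1$ defections of the same player. So if no $CC$ occurs after period $\zeta_2$, the state after period $2\zeta_2$ is a stalemate.

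Suppose instead that $CC$ occurs in a period $t>\zeta_2$. Neither player then remembers a lone $C$ of her own. If player $i$ remembers one by her opponent, the opponent defected in the next $n-1$ periods. These periods precede $t$ and are remembered by $i$, so they are all $DD$. Hence, in every final segment of her memory, at most a fraction $1/n$ of her defections earned $\alpha$. While $CC$ continues we therefore have $\pi_i^D\le\max\{\bar\theta,d\}<\beta=\pi_i^C$, and play reaches $\mathbf C$.

STEP 2. If the pair is resonant, Step 1 and Theorem 4.1 give a path of cost zero from every state to $\mathbf C$. Lemma 5.1 proves (i).

STEP 3. If it is not, every state has a path of cost zero to $\mathbf C$ or to $\mathcal L$. From $\mathbf C$, play $DC$, at cost $\log(\beta/d)$. Now player 2 prefers $D$, while $\pi_1^C=\beta$ and $\pi_1^D=\alpha$. Play $CD$, at cost $\log(\alpha/\beta)$. By (8) and Lemma 3.4, greedy play continues as from $S_1$, which is locked.

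So every state has a path to $\mathcal L$ of cost at most $\log(\alpha/d)<\log m$. Lemma 5.1 gives $\mu_\lambda(\mathcal L)\to1$. The last $n$ profiles of a stalemate include no $CC$ and at least $n-2$ copies of $DD$, which gives the frequencies. ■

For an example, take $\kappa=1$ and

$$\varepsilon=10,\qquad \beta=\theta+10,\qquad \alpha=\theta+12,\qquad c=d=\theta+9.$$

Conditions (2) and (8) hold for all $6\le\zeta_1<\zeta_2<\theta/10$. With $\theta=1000$ this is the example of the Introduction. The payoff inequalities are strict and $\theta$ is arbitrary. So for each $Z$ there is an open set of payoffs and beliefs for which Euclid's algorithm decides the outcome for all $6\le\zeta_1<\zeta_2\le Z$ at once.

### 5.2. A fixed dilemma and long memories

Condition (8) ties the game to the size of the bounds, and together with (2) it requires optimistic beliefs. We now replace it by

$$\alpha-\beta>\theta-\varepsilon\qquad\text{and}\qquad \beta/d<m_\infty:=\min\{\theta/\varepsilon,\ c/\theta\}.\tag{9}$$

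These conditions do not involve the bounds. They hold, for instance, for $(\varepsilon,\theta,\beta,\alpha)=(1,2,6,9)$ with uniform beliefs. Note that $m\to m_\infty$ as $\zeta_1\to\infty$.

A breakdown of cooperation now begins with a long spell of exploitation, which we have to follow. Write $\hat\pi=(\pi-\theta)/(\beta-\theta)$ for any payoff $\pi$. The four payoffs become $-q,0,1,1+g$, with $g>q>0$, and the priors satisfy $0<\hat c<1$ and $0\le\hat d<1$. Fix $\delta>0$ so small that

$$(1+g)(1-2\delta)>(1+q)(1+\delta)^2,\tag{10}$$

$$\delta<\frac{\min\{1,q\}(1-2\delta)}{2(1+q)},\qquad (2+g)\delta<\hat c,\qquad \delta<1-\hat d.\tag{11}$$

An action is *$\delta$-greedy* if its normalized perceived payoff is within $\delta$ of the maximum. In this subsection $\zeta_1$ is sufficiently large. In the lemmas, the threshold and the constants depend only on the payoffs, the beliefs and $\kappa$.

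**Lemma 5.2** *In state $\mathbf C$, let player $i$ defect in period 1 while player $j$ cooperates, where $\zeta_i\le(1+\delta)\zeta_j$. Let play be $\delta$-greedy afterwards, and let $\tau\le\infty$ be the next period in which $i$ cooperates. Put $E=\lfloor(1-2\delta)\zeta_j/(1+q)\rfloor$. Then $\tau>E$, player $j$ defects at most once in periods $1,\dots,E$, and player $i$ remembers no $CC$ in period $\tau$.*

*Proof.* Let $2\le t\le\min\{E,\tau\}$. In period $t$, player $j$ remembers period 1. If she has defected at most once, then

$$\hat\pi_j^C\ge1-\frac{(1+q)t}{\zeta_j-3\kappa-1}>\delta .$$

After one defection $\hat\pi_j^D=0$, so there is no second. The first requires $\hat\pi_j^C\le\hat d+\delta<1$, so it cannot come before a fixed positive multiple of $\zeta_j$.

Consequently all the defections that $i$ remembers earned $1+g$, with at most one exception. If there is an exception, the number of defections she remembers is at least a fixed positive multiple of $\zeta_1$. So $\hat\pi_i^D=1+g-O(1/\zeta_1)>1+\delta$. Since $\hat\pi_i^C\le1$, she defects. Thus $\tau>E$.

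If $E<t\le\tau$ and $i$ remembers a $CC$, she remembers every period since period 1. Then $\hat\pi_i^D\ge(1+g)(E-1)/\zeta_i>1+\delta$ by (10), so $t\ne\tau$. ■

**Lemma 5.3** *There is a constant $B$ such that, for every non-resonant pair, some path from $\mathbf C$ to $\mathcal L$ plays no $CC$ and costs at most $\log(\beta/d)+B/\zeta_1$.*

*Proof.* Play $DC$ in period 1, at cost $\log(\beta/d)$. Continue greedily, with player 1 breaking ties in favour of $C$ and player 2 in favour of $D$. We use the notation of Lemma 5.2 with $i=1$.

While player 1 defects, player 2 behaves as follows. She defects once when $\hat\pi_2^C$ first falls to $\hat d$ or below, which sets $\hat\pi_2^D=0$. Otherwise she cooperates until $\hat\pi_2^C\le0$. Let $s\ge E-1$ be the last of these periods of cooperation. Her $CC$'s are forgotten before her lone $C$'s, so $\hat\pi_2^C$ then stays nonpositive, and she defects, for as long as she remembers $s$.

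The estimate $\hat\pi_1^D=1+g-O(1/\zeta_1)$ of the previous proof holds up to period $s+1$. So $\tau>s+1$. Let $t_1=s+\lceil(1-\delta)\zeta_1\rceil$, and note that $t_1+K\le s+n-1$. Suppose that player 1 has not cooperated before $t_1$. In that period she remembers only periods from $s-\delta\zeta_1$ on, and this number is positive by (11). She thus remembers no $C$ of her own and at most $\delta\zeta_1+1$ payoffs of $1+g$. By (11), $\hat\pi_1^D<\hat c=\hat\pi_1^C$. Hence $\tau\le t_1$.

In period $\tau-1$ we have $\hat\pi_1^D>\hat\pi_1^C\ge\hat c$. In period $\tau$ we have $\hat\pi_1^D\le\hat\pi_1^C=\hat c$, by Lemma 5.2. From period $\tau-1$ on, as long as she defects, player 1 remembers at least $\zeta_1-3\kappa-1$ defections, and her memory changes by a bounded number of entries per period. So $\hat\pi_1^D$ moves by $O(1/\zeta_1)$ per period. She can therefore postpone her $C$ to period $\tau+k$, for any $0\le k\le K$, at total cost $O(1/\zeta_1)$.

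After this $C$, defection is greedy for each player while she remembers her last lone $C$. By Lemma 3.4, play can continue at no cost as from $S_{\tau+k-s}$. By Theorem 4.1, one of these $K+1$ stalemates is locked. ■

**Theorem 5.2** *Assume (9). For all sufficiently large $\zeta_1$ and all $\zeta_2>\zeta_1$,*

$$\lim_{\lambda\to\infty}\frac{\mu_\lambda(\mathbf C)}{\mu_\lambda(\mathcal S)}=\begin{cases}\infty&\text{if }(\zeta_1,\zeta_2)\text{ is resonant},\\ 0&\text{otherwise.}\end{cases}$$

*Proof.* In the resonant case, every stalemate has a path of cost zero to $\mathbf C$. In the other case, the path of Lemma 5.3 costs less than $\log m$ when $\zeta_1$ is large. Apply Lemma 5.1 with $U=\{\mathbf C\}$ and $U=\mathcal L$, respectively. ■

Theorem 5.2 compares two outcomes. It does not exclude a third pattern of play that outweighs both, and we have not been able to exclude one under (9). For bounds of similar size, however, we can show that none appears over a horizon long enough for exponentially many breakdowns.

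**Lemma 5.4** *In the situation of Lemma 5.2, suppose that $\zeta_2\le(1+\delta)\zeta_1$. Then $\tau\le2\zeta_2$, and play after period $\tau$ is greedy play from a stalemate.*

*Proof.* Put $E'=\zeta_j-\lfloor qE/2\rfloor>E$. Since $i$ remembers no $CC$ in period $\tau$, we have $\tau>\zeta_i-3\kappa>E'$, by (11). Let $s\ge E-1$ be the last period up to $E'$ in which $j$ cooperates.

Consider a period after $E'$ in which $j$ remembers $s$ and has not cooperated since. If she remembers no $CC$, then $\hat\pi_j^C=-q<-\delta$. Otherwise she remembers at most $qE/2$ profiles $CC$ and at least $E-1$ lone $C$'s of her own. By (11),

$$\hat\pi_j^C\le\frac{qE/2-q(E-1)}{\zeta_j}<-\delta.$$

So she defects until she forgets $s$, and in particular through period $t_2=s+\zeta_j-3\kappa\le2\zeta_2$.

Suppose that $i$ has not cooperated before $t_2$. In that period she remembers only periods from $s-\delta\zeta_1-3\kappa>0$ on. So $\hat\pi_i^C=\hat c$, while $\hat\pi_i^D\le(1+g)\delta+O(1/\zeta_1)<\hat c-\delta$. Hence $\tau\le t_2$, and $i$ cooperates alone in period $\tau$. While she remembers it, $\hat\pi_i^C=-q<-\delta$ and she defects.

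All the normalized payoff differences in Lemma 3.1 exceed $\delta$ when $\zeta_1$ is large. By Lemma 3.4 and induction, the only $\delta$-greedy continuation is therefore greedy play from the corresponding stalemate. ■

**Theorem 5.3** *Assume (9). There is $\bar\rho>\beta/d$ with the following property. Fix $\rho\in(\beta/d,\bar\rho)$, let $\zeta_1$ be sufficiently large, and let $\zeta_1<\zeta_2\le(1+\delta)\zeta_1$. Start play in $\mathbf C$. As $\lambda\to\infty$, the frequency of $CC$ in the first $N=\lceil\rho^\lambda\rceil$ periods tends in probability to one if $(\zeta_1,\zeta_2)$ is resonant, and to zero otherwise.*

*Proof.* Put $\chi=\log(\beta/d)$ and $\eta=\delta(\beta-\theta)/\alpha$. Since $\log(x/y)\ge(x-y)/x$, an action that is not $\delta$-greedy has probability at most $e^{-\lambda\eta}$. Define

$$\log\bar\rho=\min\{2\chi,\ \chi+\eta,\ \log m_\infty\}.$$

Take $\zeta_1$ so large that $\chi+B/\zeta_1<\log\rho<\log m$.

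By Lemma 5.4 and Theorem 4.1, there is a number $R$, independent of $\lambda$, such that $\delta$-greedy play after a unilateral defection from $\mathbf C$ reaches $\mathbf C$ or $\mathcal L$ within $R$ periods. Call a departure from $\mathbf C$ *bad* if both players defect, or if some action in the next $R$ periods is not $\delta$-greedy. In $N$ periods the expected number of departures is at most $2Ne^{-\lambda\chi}=o(N)$. The expected number of bad ones is at most

$$N\big(e^{-2\lambda\chi}+4Re^{-\lambda(\chi+\eta)}\big)\to0 .$$

So the number of periods up to $N$ that are spent outside $\mathbf C$ before the first visit to $\mathcal L$ is $o(N)$ in probability. In the resonant case $\mathcal L$ is empty, and we are done.

In the other case, each period in $\mathbf C$ begins the path of Lemma 5.3 with probability at least $e^{-\lambda(\chi+B/\zeta_1)}$ times a positive number independent of $\lambda$. The expected time spent in $\mathbf C$ before reaching $\mathcal L$ is therefore $o(N)$. So $\mathcal L$ is reached at a time that is $o(N)$ in probability. The probability of leaving it within $N$ further periods is at most $2Nm^{-\lambda}\to0$. ■

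## 6. Application to the Stag Hunt

Let $\alpha=\theta$, so that $\pi_i^D=d=\bar\theta=\theta$ always. Condition (2) reduces to $c>\theta$ and $n\ge3$. Mutual cooperation is now the efficient equilibrium, and resonance determines how long it takes to get there.

**Proposition 6.1** *Let $W_\lambda$ be the largest expected time to reach $\mathbf C$, over all initial states. If $(\zeta_1,\zeta_2)$ is resonant, then $W_\lambda$ is bounded in $\lambda$. Otherwise $W_\lambda\ge m^\lambda/2$.*

*Proof.* Consider greedy play with ties broken in favour of $C$. Suppose that $CC$ is played, so that $\pi_i^C\ge\theta$ for both players. If player $i$ already remembered a $CC$, the new profile raises the complexity of her memory by one, and she forgets at most one period. Her count of $CC$'s does not fall and her count of lone $C$'s does not rise, so $\pi_i^C$ does not fall. If she remembered no $CC$, she remembered no $C$ of her own, and now $\pi_i^C=\beta$. Thus $CC$ is played forever.

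If $CC$ is never played, then after $\zeta_2$ periods any player who remembers a $C$ of her own defects. By (3), the state after $2\zeta_2$ periods is a stalemate, and it is locked.

In the resonant case this is impossible. So each of the finitely many states has a greedy path to $\mathbf C$, and each step of such a path has probability at least $1/4$. This bounds $W_\lambda$. In the other case, start from $S_1\in\mathcal L$. The probability of leaving $\mathcal L$ is at most $2m^{-\lambda}$ per period. ■

## 7. A discussion on the measure of complexity

Roy regards the functional form of cognitive complexity as inessential. With unequal bounds it can reverse the outcome, even though it changes the length of memory by at most $3\kappa$ periods.

By Definition 4.1, the difference $\zeta_2-\zeta_1=\kappa+1$ is always resonant, and a smaller positive difference never is. Thus two players whose bounds differ by one always escape a stalemate if their memories have fixed length. Under Roy's measure the same two players can fail forever. In $S_1$, player 1 tries one period after player 2. Her trial shortens his memory by exactly his advantage, so next time he is again one period too early. The density of resonant pairs is about $0.608$, $0.456$ and $0.372$ for $\kappa=0,1,2$, and it decays like a constant times $(\log\kappa)/\kappa$.

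A better memory need not help either player. Resonance is periodic in $\zeta_2$ with period $p_1$, so it is gained and lost infinitely often as $\zeta_2$ grows. In the example after Theorem 5.1, with $\theta=1000$, moving from bounds $(7,10)$ to $(7,11)$ lowers each player's limiting payoff from $\beta$ to at most $\bar\theta$.

We have not used Roy's Proposition 5.2, which asserts cooperation in his cooperative class for every common bound $\zeta\ge2$. Step 2 of its proof has both players defect whenever the remembered profiles are $CD$ and $DD$. In a stalemate, Lemma 3.1 shows that player 2 then cooperates, and these are the trials that drive our results.

## 8. Conclusion

When cognitive bounds differ, payoffs and beliefs no longer determine the long run outcome of bounded logistic quantal response learning. Recovery from a stalemate is governed by a rotation with a flat piece. For Roy's measure, the success of every recovery can be read from Euclid's algorithm. The criterion determines the limiting frequency of cooperation in severe dilemmas. In a fixed dilemma satisfying (9), it determines the stationary odds between cooperation and stalemate and, for bounds of similar size, the frequency of cooperation over a range of exponentially long horizons. Whether it also determines the stationary frequency in that case remains open.

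## 9. Appendix

### 9.1. Results with the exponential choice rule

Suppose that (1) is replaced by probabilities proportional to $e^{\lambda\pi_i^a}$, as in McKelvey and Palfrey (1995). Greedy play is unchanged, and so are Sections 3 and 4. Each term $\log(x/y)$ in a cost becomes $x-y$. Sections 5 and 6 then hold with the same proofs, once each ratio $x/y$ among $\beta/d$, $\alpha/\beta$, $\alpha/d$, $\theta/\varepsilon$, $c/\bar\theta$ and $c/\theta$ is read as $e^{x-y}$, and $\eta$ is taken to be $\delta(\beta-\theta)$.

## References

Banchio, M. and Mantegazza, G. (2023) Artificial Intelligence and Spontaneous Collusion. arXiv:2202.05946.

Boyd, C. (1985) On the Structure of the Family of Cherry Fields on the Torus. *Ergodic Theory and Dynamical Systems* **5**, 27–46.

Dolgopolov, A. (2024) Reinforcement Learning in a Prisoner's Dilemma. *Games and Economic Behavior* **144**, 84–103.

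Douglas, C., Provost, F. and Sundararajan, A. (2026) The Illusion of Collusion. arXiv:2411.16574.

Dutta, P. and Culler, D. (2008) Practical Asynchronous Neighbor Discovery and Rendezvous for Mobile Sensing Applications. *Proceedings of ACM SenSys*, 71–84.

Ellison, G. (2000) Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution. *Review of Economic Studies* **67**, 17–45.

Hansen, K.T., Misra, K. and Pai, M.M. (2021) Algorithmic Collusion: Supra-competitive Prices via Independent Algorithms. *Marketing Science* **40**, 1–12.

Hardy, G.H. and Wright, E.M. (1979) *An Introduction to the Theory of Numbers*, 5th ed. Oxford University Press.

Huck, S. and Sarin, R. (2004) Players With Limited Memory. *Contributions to Theoretical Economics* **4** (1), Article 6.

McKelvey, R.D. and Palfrey, T.R. (1995) Quantal Response Equilibria for Normal Form Games. *Games and Economic Behavior* **10**, 6–38.

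Mirollo, R.E. and Strogatz, S.H. (1990) Synchronization of Pulse-Coupled Biological Oscillators. *SIAM Journal on Applied Mathematics* **50**, 1645–1662.

O'Keeffe, K.P. (2026) Arithmetic of the Sync Basin for Pulse-Coupled Oscillators. arXiv:2609.01668.

Roy, J. (2006) Learning in Games with Bounded Memory. *Control and Cybernetics* **35** (2).

Sarin, R. (2000) Decision Rules with Bounded Memory. *Journal of Economic Theory* **90**, 151–160.

Slater, N.B. (1967) Gaps and Steps for the Sequence $n\theta$ mod 1. *Proceedings of the Cambridge Philosophical Society* **63**, 1115–1123.

Xu, Z. and Zhao, W. (2026) Memoryless Algorithmic Collusion: Sure to Fail, Slow to Fall. arXiv:2409.01147.
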